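# Synchronisation Conditions That Count Common and Exclusive Neighbours: A Sharp $n^{5/3}$ Link Bound for Passivity-Short Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent distributed condition certifies synchronisation of a heterogeneous network from the numbers of common and exclusive neighbours on each link. This letter determines how sparse a network certified from these two counts can be. We consider agents with a shortage of relative output passivity, and all valid conditions that depend on the graph only through the two counts and have a mild monotonicity property. Any connected network of $n$ agents accepted by such a condition has at least $(3^{5/3}/10-o(1))K^{1/3}n^{5/3}$ links as $n/K\to\infty$. Here $K$ is the least integer exceeding the ratio of the shortage to the lower coupling gain. For identical linear couplings and no input shortage, a parabolic chain of cliques attains the constant. For a fixed sector of positive width, order $n^2$ links are needed if discontinuous agents are admitted, as the original assumptions allow. The main step is a sharp extremal theorem for graphs of positive augmented Forman curvature.

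## I. Introduction

Dissipativity methods reduce the synchronisation of a network to a comparison between its connectivity and the passivity shortage of its agents. Under linear diffusive coupling, it suffices that the product of the coupling gain and the algebraic connectivity exceed the shortage. This holds for identical agents [2] and for heterogeneous agents with a pairwise output passivity property [3]. In particular, expanders of bounded degree can synchronise at a gain independent of their size.

Algebraic connectivity, however, is a global quantity. Su, Carrasco, Esnaola and Su [1] replaced it by a test on each link, which weighs the neighbours shared by the two endpoints against the neighbours of only one of them. Their test also covers sector-bounded couplings, and it is motivated by large networks. It is therefore natural to ask which large networks pass it, and whether a better inequality in the same two counts would accept sparser ones.

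The test involves the augmented Forman curvature of the link [4], [5]. A lower bound $K>0$ on this curvature is known to give algebraic connectivity at least $K$ and diameter $O(\Delta/K)$, where $\Delta$ bounds the degrees [6]. For $K=1$, the bounds on the number of nodes that follow from this estimate, or from [7], are at least exponential in $\Delta$. A recent extremal result gives the number of edges that *forces* positive Lin–Lu–Yau curvature [8]. Here we need the least number of edges that *permits* positive Forman curvature, which to our knowledge has not been determined.

This letter first characterises the pairs of counts that a valid condition can accept, for uniform parameters and no input shortage (Theorem 1). We then prove that a connected graph of curvature at least $K$ needs asymptotically $0.624\ldots K^{1/3}n^{5/3}$ edges and a node of degree $1.560\ldots K^{1/3}n^{2/3}$, and that both constants are attained (Theorem 2). Together these results give the least number of links in a certified network (Theorem 3). The bounds concern conditions based on the two counts, and do not extend to every distributed condition.

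The following notation is used. The space $\mathbf L_{2e}$ consists of the locally square-integrable signals on $[0,\infty)$, with inner product $\langle\cdot,\cdot\rangle_T$ and norm $\|\cdot\|_T$ on $[0,T]$. The symbol $\triangle$ denotes symmetric difference. All constants implied by $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a simple connected undirected graph with $n\ge2$ nodes, $p$ edges and incidence matrix $D$. Let $\lambda_2$ be the second smallest eigenvalue of $DD^\top$. Node $i$ has degree $r_i$ and closed neighbourhood $B_i$, which includes $i$. Put $d_i=|B_i|=r_i+1$ and $\Delta=\max_i d_i$.

The *type* of the edge $e_k=(i,j)$ is the pair
$$c_k=|B_i\cap B_j|,\qquad \bar r_k=|B_i\triangle B_j|.$$
Thus the edge has $c_k-2$ common neighbours and $\bar r_k$ exclusive neighbours. Its augmented Forman curvature is
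$$F_{ij}=c_k-\bar r_k=3|B_i\cap B_j|-d_i-d_j .$$
We write $F\ge K$ if every edge has curvature at least $K$.

The *chain* $(m_1,\dots,m_s)$ consists of disjoint cliques of these sizes, with all edges present between consecutive cliques. Such graphs, also called antitrees, are known examples in the study of discrete curvature [9]. With $m_0=m_{s+1}=0$, the edges between cliques $k$ and $k+1$ and the edges inside clique $k$ have the respective types
$$(m_k+m_{k+1},\;m_{k-1}+m_{k+2}),\qquad (m_{k-1}+m_k+m_{k+1},\;0).\tag{1}$$

### B. Problem Formulation

We use the model of [1]:
$$y_i=G_iu_i,\qquad U=-DV,\qquad V=\Theta(D^\top Y+W).\tag{2}$$
Here $G_i:\mathbf L_{2e}\to\mathbf L_{2e}$ is causal, $U$ and $Y$ stack the inputs and outputs, $W$ collects the link disturbances, and $\Theta=\mathrm{diag}\{\vartheta_1,\dots,\vartheta_p\}$.

**Assumption 1.** Each $\vartheta_k$ is a static map with $\vartheta_k(0)=0$ and $0<\underline\alpha_k\le\vartheta_k(x)/x\le\overline\alpha_k<\infty$ for $x\neq0$.

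**Assumption 2.** For each edge $e_k=(i,j)$ there are constants $\nu_k\le0$, $\gamma_k$ and $\beta_k$ such that, for all $u,v\in\mathbf L_{2e}$ and $T\ge0$,
$$\langle u-v,G_iu-G_jv\rangle_T\ge\nu_k(\|u\|_T^2+\|v\|_T^2)+\gamma_k\|G_iu-G_jv\|_T^2+\beta_k .$$

The network *synchronises* if there are constants $\rho,\epsilon$ such that every $\mathbf L_{2e}$ solution of (2) satisfies
$$\|D^\top Y\|_T\le\rho\|W\|_T+\epsilon\quad\text{for all }T\ge0.\tag{3}$$
Let $\tilde\nu_i$ be the sum of $\nu_k$ over the edges at $i$, and put $\pi_k=r_i|\tilde\nu_i|+r_j|\tilde\nu_j|$. For $\gamma_k\le0$, [1, Theorem 1] guarantees (3) if every edge satisfies
$$\frac{c_k}{\overline\alpha_k}-\frac{(1+\underline\alpha_k^2)\bar r_k}{2\underline\alpha_k^2}+\frac{\gamma_k}{\underline\alpha_k^2}-\pi_k>0.\tag{4}$$
When all $\nu_k$ vanish, (4) depends on the graph only through the type of the edge.

To describe all tests of this kind, fix $\gamma<0$ and $0<\underline\alpha\le\overline\alpha$. A *count condition* is a set $\mathcal A$ of types such that
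$$(c,\bar r)\in\mathcal A\ \Longrightarrow\ (c',0)\in\mathcal A\quad\text{for }c\le c'\le c+\bar r.\tag{5}$$
In words, an accepted edge stays accepted if each exclusive neighbour is either deleted or made common. A graph is *accepted* if all its edge types belong to $\mathcal A$.

The condition is *sound* if every network on an accepted graph synchronises whenever Assumptions 1 and 2 hold with $(\nu_k,\gamma_k,\underline\alpha_k,\overline\alpha_k)=(0,\gamma,\underline\alpha,\overline\alpha)$. Agents that satisfy Assumption 2 with $\nu_k=0$ also satisfy it with $\nu_k<0$. Our lower bounds therefore apply to count conditions designed for negative $\nu_k$ as well.

The problem is to find $p^*(n)$, the least number of edges in a connected $n$-node graph accepted by some sound count condition.

## III. Main Results

We first identify the types that can be accepted. We then solve the resulting extremal graph problem and combine the two results.

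### A. The Acceptable Types

The following proposition refines the edge summation in [1, Lemma 1], which corresponds to $\phi(a)=(1+a^2)/2$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Let $\phi$ be positive and continuous on an interval containing all the sectors, with $4\phi(a)\phi(a')\ge(a+a')^2$ on that interval. The network synchronises if, for every edge and every $a\in[\underline\alpha_k,\overline\alpha_k]$,*
$$c_ka+\gamma_k-\bar r_k\phi(a)-\pi_ka^2>0.\tag{6}$$

*Proof.* Let $Z=D^\top Y$, and write $v_k=a_k(t)(z_k+w_k)$ with $a_k(t)\in[\underline\alpha_k,\overline\alpha_k]$. Sum Assumption 2 over the edges and use $u_i^2\le r_i\sum_{e_k\ni i}v_k^2$. This gives
$$\int_0^T\Big(V^\top D^\top DZ+\sum_k(\gamma_kz_k^2-\pi_kv_k^2)\Big)dt\le-\sum_k\beta_k .$$
Cancelling the outputs of the common neighbours yields $(D^\top DZ)_k=c_kz_k+\sum_l\pm z_l$. The sum runs over the $\bar r_k$ edges $e_l$ that form an induced two-edge path with $e_k$, and this relation is symmetric in $k$ and $l$.

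Apart from terms containing $W$, each such pair contributes to the integrand an amount of modulus at most
$$(a_k+a_l)|z_kz_l|\le\phi(a_k)z_k^2+\phi(a_l)z_l^2 .$$
By (6) and compactness, the integrand is at least $\delta|Z|^2-C|Z||W|-C|W|^2$ for some $\delta,C>0$. Young's inequality now gives (3). ∎

**Theorem 1.** *Let $\gamma<0$. A type $(c,\bar r)$ belongs to some sound count condition if and only if*
$$\underline\alpha(c-\bar r)>|\gamma|,\tag{7}$$
$$4(c\underline\alpha-|\gamma|)(c\overline\alpha-|\gamma|)>\bar r^2(\underline\alpha+\overline\alpha)^2.\tag{8}$$
*Inequality (7) remains necessary if soundness is required only for identical first-order linear agents, with arbitrary initial states and identical linear couplings.*

*Proof. Sufficiency.* Let $\mathcal A$ consist of $(c,\bar r)$ and the types required by (5). If $\bar r=0$, apply Proposition 1 with $\phi\equiv\overline\alpha$. Otherwise consider
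$$2\sqrt{(ca-|\gamma|)(ca'-|\gamma|)}-\bar r(a+a')$$
on $[\underline\alpha,\overline\alpha]^2$. This function is concave, and (7) and (8) make it positive at the corners. It is therefore positive throughout. Proposition 1 then applies to all types in $\mathcal A$, with $\phi(a)=(1-\delta)(ca-|\gamma|)/\bar r$ and $\delta>0$ small.

*Necessity of (7).* Suppose that $(c,\bar r)\in\mathcal A$ violates (7). We construct an accepted graph with $\underline\alpha\lambda_2\le|\gamma|$.

If $\bar r=0$, take the complete graph on $c$ nodes. If $0<\bar r<c$, take the chain $(\bar r,c-\bar r,\bar r)$, which is accepted by (1) and (5). The vector equal to $1,0,-1$ on its three cliques has Laplacian eigenvalue $c-\bar r$.

If $\bar r\ge c$, put $q=\bar r-c+2$. For $N>q$, take the bipartite graph on $\mathbb Z_N\times\{0,1\}$ that joins $(i,0)$ to $(i+s,1)$ for $0\le s<q$. Replace each node by a clique of size $c-1$. Replace each edge by a single node adjacent to all nodes of its two cliques. The resulting graph is connected, and its only possible types are $(c,\bar r)$ and $(\bar r+1,0)$, so it is accepted. Assign the value $\cos(2\pi i/N)$ to the two cliques with index $i$ and to the nodes replacing the edges at $(i,0)$. This test vector shows that $\lambda_2\to0$ as $N\to\infty$.

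On the chosen graph, take $\dot y_i=|\gamma|y_i+u_i$ and $\vartheta_k(x)=\underline\alpha x$. Assumption 2 holds with $\nu_k=0$ and $\beta_k=-\frac12(y_i(0)-y_j(0))^2$. Let $W=0$, and let $Y(0)$ be an eigenvector for $\lambda_2$. Then $Y(t)=e^{(|\gamma|-\underline\alpha\lambda_2)t}Y(0)$, which violates (3).

*Necessity of (8).* Suppose that (7) holds and (8) fails. Then $0<\bar r<c$ and $\underline\alpha<\overline\alpha$. Use the chain $(\bar r,c-\bar r,\bar r)$ again, and put
$$b_1=\sqrt{c\overline\alpha-|\gamma|},\qquad b_2=\sqrt{c\underline\alpha-|\gamma|}.$$
On every edge use an odd map $\vartheta$ in the sector with $\vartheta(b_1)=\underline\alpha b_1$ and $\vartheta(b_2)=\overline\alpha b_2$. Let $Y^*$ take the values $(-b_1,0,b_2)$ and $(-b_2,0,b_1)$ on the three cliques during alternate unit time intervals. Set $U^*=-D\Theta(D^\top Y^*)$ and
$$s^*_{ij}=(u_i^*-u_j^*)(y_i^*-y_j^*)+|\gamma|(y_i^*-y_j^*)^2 .$$
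This supply rate vanishes inside the cliques. On an edge between cliques, its integral over one period is
$$b_1\big(\bar r\vartheta(b_2)-c\vartheta(b_1)\big)+b_2\big(\bar r\vartheta(b_1)-c\vartheta(b_2)\big)+|\gamma|(b_1^2+b_2^2)
=b_1b_2\big(\bar r(\underline\alpha+\overline\alpha)-2b_1b_2\big)\ge0 .$$
Hence $\int_0^Ts^*_{ij}\,dt$ is bounded below uniformly in $T$.

It remains to define agents on all inputs. Let $Q\ge2$ bound all $|u_i^*|$ and $|y_i^*|$. For $i=1,\dots,n$, set
$$(G_iu)(t)=\begin{cases}y_i^*(t),&u(t)=u_i^*(t),\\ Q^{nh+i},&\text{otherwise,}\end{cases}$$
where $h$ is the least positive integer with $|u(t)|\le Q^{nh}$. These maps are memoryless and satisfy $|G_iu|\le Q^{2n}\max\{1,|u|\}$, so they are causal operators on $\mathbf L_{2e}$.

Suppose that the second case applies to at least one of two distinct agents, and let $y\ge Q^2$ be the larger output. Distinct agents use distinct powers of $Q$. The other output and both inputs therefore have modulus at most $y/Q$. The supply rate of the pair is then at least $(|\gamma|/4-4/Q)y^2$, which exceeds $\sup s^*_{ij}$ for large $Q$.

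Thus the supply rate is at least $s^*_{ij}(t)$ for all inputs, and Assumption 2 holds with $\nu_k=0$. The pair $(U^*,Y^*)$ solves (2) with $W=0$ and violates (3). ∎

**Remark 1.** The agents used for (8) are time-varying and discontinuous. They show what can be deduced from Assumptions 1 and 2 alone. We do not claim that (8) is necessary under additional continuity or well-posedness assumptions. The $n^{5/3}$ lower bound below uses only (7).

### B. The Sparsest Positively Curved Graphs

In this subsection the letters $u,v,w,x,y,z$ denote nodes, and we assume $F\ge K$ for an integer $K\ge1$. The aim is to show that a graph with few edges is close to a chain whose even and odd clique sizes form concave sequences.

**Lemma 1.** *Adjacent nodes $u,v$ satisfy $|B_u\cap B_v|\ge d_v/2$. If $\mathrm{dist}(u,w)=2$ and $v$ is a common neighbour, then*
$$2|B_u\cap B_v\cap B_w|=F_{uv}+F_{vw}+2|B_v\setminus(B_u\cup B_w)|+|B_u\setminus B_v|+|B_w\setminus B_v|.\tag{9}$$
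*Moreover, $\psi=|B_u\cap B_w|$ satisfies*
$$|B_u\setminus B_v|\le2\psi,\qquad 2d_u-d_v\le6\psi.\tag{10}$$

*Proof.* The first claim follows from $F_{uv}=2|B_u\cap B_v|-d_v-|B_u\setminus B_v|$. Adding the corresponding identity for $F_{vw}$ and applying inclusion–exclusion inside $B_v$ gives (9). This implies the first part of (10). For the second part,
$$|B_u\cap B_v|\le d_v+\psi-|B_v\cap B_w|\le d_v/2+\psi,$$
and hence $d_u\le d_v/2+3\psi$. ∎

Call a walk $z_0,\dots,z_\ell$ an *$s$-track* if $\mathrm{dist}(z_i,z_j)=|i-j|$ whenever $|i-j|\le s$. Given a track, set $M_k=B_{z_{k-1}}\cap B_{z_{k+1}}$ for $0<k<\ell$, and $M_k=\emptyset$ otherwise. Define
$$\mu_k=|M_k|,\qquad \sigma_k=2\mu_k-\mu_{k-2}-\mu_{k+2},\qquad \eta_k=\sigma_{k-1}+3\sigma_k+\sigma_{k+1},$$
$$\hat M_k=M_{k-1}\cup M_k\cup M_{k+1},\qquad P(s)=\tfrac K4\,s(\ell-s).$$
On a 4-track, the three sets forming $\hat M_k$ are disjoint.

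**Lemma 2.** *On a 4-track of length $\ell\ge2$, the following hold for $0<k<\ell$.*

1. *$\sigma_k\ge F_{z_{k-1}z_k}+F_{z_kz_{k+1}}\ge2K$, and $\mu_k\ge P(k)$.*
2. *$\sigma_k\le4\Delta/\min\{k,\ell-k\}$, and $\sum_{j=1}^{\ell-1}\sigma_j\le4\Delta$.*
3. *If $2\le k\le\ell-2$ and $v\in M_k$, then $|B_v\triangle\hat M_k|\le\eta_k$.*

*Consequently,*
$$K(\ell^2-1)\le16\Delta,\qquad \mathrm{diam}\,\mathcal G+1\le5(n/K)^{1/3}.\tag{11}$$

*Proof.* Put $u=z_{k-1}$ and $w=z_{k+1}$, and let $v\in M_k$. The track property gives $M_{k-2}\subseteq B_u\setminus B_v$ and $M_{k+2}\subseteq B_w\setminus B_v$. Hence (9) becomes
$$\begin{aligned}\sigma_k={}&F_{uv}+F_{vw}+2|M_k\setminus B_v|+2|B_v\setminus(B_u\cup B_w)|\\&+|B_u\setminus(B_v\cup M_{k-2})|+|B_w\setminus(B_v\cup M_{k+2})|.\end{aligned}\tag{12}$$
Taking $v=z_k$ gives the lower bound on $\sigma_k$. Since $2P(k)-P(k-2)-P(k+2)=2K$, the sequence $\mu_k-P(k)$ is concave along each parity class in $[-1,\ell+1]$. Its end values are nonnegative, which proves item 1.

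Along each parity class, $\mu_k$ is itself concave and has zero end values. Thus $\mu_k-\mu_{k-2}\le2\Delta/k$ and $\mu_k-\mu_{k+2}\le2\Delta/(\ell-k)$. The sum of $\sigma_k$ over a parity class telescopes to at most $2\Delta$. This proves item 2.

By (12), $B_v$ differs in at most $\sigma_k$ nodes from $(B_u\cup B_w)\setminus(M_{k-2}\cup M_{k+2})$, a set that does not depend on $v$. Hence $|B_v\triangle B_{z_k}|\le2\sigma_k$. Next, $\hat M_k\setminus B_{z_k}=M_k\setminus B_{z_k}$ has at most $\sigma_k$ nodes. Finally, every node of $B_{z_k}\setminus\hat M_k$ lies in
$$B_{z_k}\setminus(B_{z_{k+1}}\cup M_{k-1})\quad\text{or}\quad B_{z_k}\setminus(B_{z_{k-1}}\cup M_{k+1}).$$
By (12) at $k+1$ and $k-1$, these sets have at most $\sigma_{k+1}$ and $\sigma_{k-1}$ nodes. This proves item 3.

The first bound in (11) is item 1 at $k=\lfloor\ell/2\rfloor$. On a shortest path all the sets $M_k$ are disjoint, so $n\ge\sum_{k=1}^{\ell-1}P(k)=K(\ell^3-\ell)/24$. Together with $K\le n$, this gives the second bound. ∎

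The next lemma limits the width of the graph. It applies the sphere-counting formula for distance-regular graphs [10] along individual shortest paths.

**Lemma 3.** *Let $o$ be a node of maximum degree, and let $S_k$ be the set of nodes at distance $k$ from $o$. Then $\sum_{v\in S_k}1/d_v\le192$. Consequently, every ball of radius $R$ has at most $192(2R+1)\Delta$ nodes, and*
$$n^2\le192\,(2p+n)(\mathrm{diam}\,\mathcal G+1).\tag{13}$$

*Proof.* The case $k=0$ is trivial, and $k=1$ follows from $d_v\ge d_o/2$. Let $k\ge2$, and let $o=x_0,\dots,x_k$ be a shortest path. Denote by $f_i$ and $g_i$ the numbers of neighbours of $x_i$ in $S_{i+1}$ and $S_{i-1}$, so that $g_0=0$ and $g_1=1$. Applying (9) to $x_{i-2},x_{i-1},x_i$ gives
$$g_{i-2}+f_i\le2g_i\qquad(2\le i\le k).$$
In particular $g_{i-2}f_i\le g_i^2$, and $\tau_i:=g_i/g_{i+2}\le2$ for $i\le k-2$. In this range,
$$f_i/g_{i+2}\le2\tau_i\quad(i=2,3),\qquad f_i/g_{i+2}\le\tau_i/\tau_{i-2}\quad(i\ge4).$$
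The product of $f_i/g_{i+2}$ over either parity class in $[2,k-2]$ therefore telescopes to at most $4$.

For the first two factors we use the choice of $o$. By (10), $f_0\le2d_o-d_{x_1}\le6g_2$. If $k\ge3$, then $F_{ox_1}\ge0$ and (10) give
$$f_1=d_{x_1}-|B_o\cap B_{x_1}|\le\tfrac13(2d_{x_1}-d_o)\le\tfrac13(2d_{x_1}-d_{x_2})\le2g_3 .$$
Thus $\prod_{i=0}^{k-2}f_i/g_{i+2}\le6\cdot2\cdot4\cdot4=192$. Lemma 1 also gives $f_{k-1}\le d_{x_{k-1}}/2\le d_{x_k}$. Therefore
$$\frac1{d_{x_k}}\prod_{i=1}^k\frac1{g_i}\le192\prod_{i=0}^{k-1}\frac1{f_i}.$$

Sum this inequality over all shortest paths of length $k$ from $o$. The product on the left is the probability of the path under uniform inward steps from $x_k$, so it sums to one for each endpoint. The product on the right is its probability under uniform outward steps from $o$, so it sums to at most one. This proves the first claim.

A ball of radius $R$ meets at most $2R+1$ of the sets $S_k$. Finally, (13) follows from the Cauchy–Schwarz inequality and $\sum_vd_v=2p+n$. ∎

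Inequalities (11) and (13) already give the exponent $5/3$. To obtain the constant, we show that a single track accounts for almost all nodes.

**Lemma 4.** *Suppose that $p\le K^{1/3}n^{5/3}$ and that $n/K$ exceeds a sufficiently large absolute constant. Let $z_0,\dots,z_\ell$ be a longest 12-track. Then $\ell\asymp(n/K)^{1/3}$ and $\Delta\asymp K\ell^2$. Moreover, for some integer $R\asymp\sqrt\ell$, the sets $M_k$ with $k\in I=[R,\ell-R]$ are pairwise disjoint and contain all but $O(\Delta\sqrt\ell)$ nodes.*

*Proof.* A longest track exists by (11). Put $L=(n/K)^{1/3}$. By (13), $\ell\ge\mathrm{diam}\,\mathcal G\gtrsim L$.

A node of maximum degree starts a shortest path of length at least half the diameter. On that path, (10) gives $\mu_1\ge\Delta/6$. By concavity, $\mu_k\ge\Delta/12$ at the odd indices in its first half. The corresponding sets are disjoint, so $n\gtrsim\Delta L$. Together with $K\ell^2\lesssim\Delta$, this gives $\ell\asymp L$ and $\Delta\asymp K\ell^2$.

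Return to the longest track. Let $R=\lceil C_0\sqrt\ell\rceil$, and let $I_s$ be the set of integers in $[R-s,\ell-R+s]$. By Lemma 2,
$$\theta:=\min_{k\in I_{10}}\mu_k\gtrsim\Delta R/\ell,\qquad \eta:=\max_{k\in I_{10}}\eta_k\lesssim\Delta/R .$$
Fix the absolute constant $C_0$ so that $\eta\le\theta/100$.

*Step 1: if $k\in I_8$, $u\in M_k$ and $\mathrm{dist}(u,y)=2$, then $u$ and $y$ have at least $\theta/5$ common neighbours in $\hat M_k$.*

By item 3 of Lemma 2, it suffices to show that $\psi=|B_u\cap B_y|\ge\theta/4$. Suppose otherwise, and let $v$ be a common neighbour. By (10), $B_v$ misses at most $2\psi+\eta<\theta$ nodes of $\hat M_k$. It therefore contains nodes $u^\pm\in M_{k\pm1}$.

Since $u^-\in B_v$ and $\mathrm{dist}(z_{k-2},z_{k+3})=5$, the set $B_v$ is disjoint from $M_{k+2}$. Hence
$$d_v\le2|B_v\cap B_{u^+}|\le2(\mu_k+\mu_{k+1}+\eta).$$
On the other hand, $d_u\ge\mu_{k-1}+\mu_k+\mu_{k+1}-\eta$. Now (10) gives $6\psi\ge2\theta-4\eta$, which contradicts $\psi<\theta/4$.

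*Step 2: if $k\in I_6$ and $\mathrm{dist}(z_k,y)=r\ge4$, then $z_{k-1}$ or $z_{k+1}$ is at distance $r-1$ from $y$.*

Take a shortest path $z_k=x_0,x_1,\dots,x_r=y$. Using Step 1, replace $x_1,x_2,x_3$ in turn so that $x_i\in M_{k_i}$, where $k_0=k$ and $|k_i-k_{i-1}|\le1$. Every node of $M_j$ with $|j-k|\le2$ is within distance two of $z_k$. Thus $k_3=k\pm3$, and $x_3$ is adjacent to $z_{k\pm2}$. The claim follows.

We call this move a *descent* towards $y$. Successive descents cannot reverse direction, because each one decreases the distance to $y$.

*Step 3: disjointness.*

We show that $\mathrm{dist}(z_j,z_k)=k-j$ for all $j<k$ in $I_1$. Otherwise choose a violating pair with $k-j$ minimal, and let $r=\mathrm{dist}(z_j,z_k)$. Then $k-j\ge13$, and
$$\mathrm{dist}(z_{j+1},z_k)=\mathrm{dist}(z_j,z_{k-1})=k-j-1\ge r\ge k-j-2\ge11 .$$
The descent from $z_j$ towards $z_k$ must therefore decrease the index. Four descents give $\mathrm{dist}(z_{j-4},z_k)=r-4$.

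Since $\mathrm{dist}(z_{j-4},z_{k-1})\ge r-4$, the descent from $z_k$ towards $z_{j-4}$ must increase the index. Four descents give $\mathrm{dist}(z_{j-4},z_{k+4})=r-8$.

Consequently, some shortest path from $z_k$ to $z_j$ begins with $z_k,\dots,z_{k+4}$ and ends with $z_{j-4},\dots,z_j$. Together with $z_j,\dots,z_k$ it forms a closed walk. Any four consecutive edges of this walk lie in the shortest path or in the original track. Repeating the walk gives arbitrarily long 4-tracks, contrary to (11).

For $j<k$ in $I$, we now have $\mathrm{dist}(z_{j-1},z_{k+1})\ge3$, and so $M_j\cap M_k=\emptyset$.

*Step 4: covering.*

Let $M=\bigcup_{k\in I_{10}}M_k$. The indices outside $I$ contribute at most $20\Delta$ nodes, so it suffices to count the nodes $y\notin M$. Descend towards $y$ from $z_{\lfloor\ell/2\rfloor}$ until the index leaves $I$ or the distance is at most three.

Suppose first that the index leaves $I$, say at $k=\ell-R+1$. Then a shortest path to $y$ begins with $z_{\lfloor\ell/2\rfloor},\dots,z_k$, a segment of more than 12 edges. Prepending the first half of the track gives a 12-track. By maximality, $\mathrm{dist}(z_k,y)<R$. The other end is symmetric, so Lemma 3 bounds the number of such nodes by $O(\Delta R)$.

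Otherwise $y$ is within distance three of some $z_k$ with $k\in I$. By Lemma 2, at most $\sum_{k\in I}\eta_k\le20\Delta$ nodes outside $M$ are at distance one.

At distance two, Step 1 gives $y$ at least $\theta/5$ neighbours in $\bigcup_{j\in I_2}M_j$. The same holds at distance three: use Step 1 to move the second node of a shortest path from $z_k$ into $\hat M_k$, and then apply Step 1 to that node. At most $\sum_{j\in I_2}\mu_j\eta_j\le20\Delta^2$ edges join this union to nodes outside $M$. The number of such $y$ is therefore at most $100\Delta^2/\theta=O(\Delta\sqrt\ell)$. ∎

**Theorem 2.** *Let $K\ge1$ and $n\ge\max\{K,2\}$ be integers. Among connected $n$-node graphs with $F\ge K$, the least values of $p$ and $\Delta$ are*
$$p_K(n)=\Big(\frac{3^{5/3}}{10}+O\big((K/n)^{1/6}\big)\Big)K^{1/3}n^{5/3},\tag{14}$$
$$\Delta_K(n)=\Big(\frac{3^{5/3}}{4}+O\big((K/n)^{1/6}\big)\Big)K^{1/3}n^{2/3}.\tag{15}$$
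*A single graph attains both estimates.*

*Proof.* If $n/K$ is bounded, the complete graph suffices. Assume that $n/K$ is large.

*Construction.* For $\ell$ divisible by four, let $q_k=\lceil k(\ell-k)/4\rceil$. The rounding adds $1/4$ at odd $k$ and nothing at even $k$. Hence
$$q_k+q_{k+1}-q_{k-1}-q_{k+2}=1 .$$
Take the largest such $\ell$ with $K\sum_{k=1}^{\ell-1}q_k+\ell^2\le n$. Write $n-K\sum_{k=1}^{\ell-1}q_k=b(\ell-1)-j$ with integers $b$ and $0\le j<\ell-1$. Then $j<b=O(K\ell)$ and $\ell=(24n/K)^{1/3}+O(1)$.

Form the chain with $m_1=Kq_1+b-j$ and $m_k=Kq_k+b$ for $2\le k<\ell$. It has $n$ nodes, and (1) gives $F\ge K$. Since $m_k=P(k)+O(K\ell)$,
$$p=\frac{K^2\ell^5}{320}+O(K^2\ell^4),\qquad \Delta=\frac{3K\ell^2}{16}+O(K\ell).$$
These values agree with (14) and (15).

*Lower bound on $p$.* We may assume $p\le K^{1/3}n^{5/3}$, since otherwise both lower bounds hold, the second because $\Delta\ge2p/n$. Apply Lemma 4, and put $\delta=\ell^{-1/2}\asymp(K/n)^{1/6}$.

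Let $\xi$ and $\zeta$ be the piecewise linear interpolants of $\mu_k-P(k)$ at the even and at the odd integers in $[-1,\ell+1]$. By the proof of Lemma 2, both are concave and nonnegative. They are also $O(\Delta)$. On $[0,\ell]$ define
$$h_0=P+\xi,\qquad h_1=P+\zeta,\qquad \omega=\tfrac12(\xi+\zeta),\qquad n_0=\int_0^\ell(P+\omega).$$
These functions have total variation $O(\Delta)$. Replacing sums by integrals therefore costs $O(\Delta)$ in linear expressions and $O(\Delta^2)$ in quadratic ones. Lemma 4 gives $n_0=(1+O(\delta))n$. Disjointness and item 3 of Lemma 2 give
$$\begin{aligned}2p+n&\ge\sum_{k\in I}\mu_k(\mu_{k-1}+\mu_k+\mu_{k+1}-\eta_k)\\&=\int_0^\ell\big(\tfrac12h_0^2+\tfrac12h_1^2+2h_0h_1\big)+O(\delta\Delta^2\ell)\\&\ge\int_0^\ell\big(3P^2+6P\omega+2\omega^2\big)-O(\delta\Delta^2\ell).\end{aligned}$$

The mean of $P$ is $\bar P=K\ell^2/24$, and the mean of $P^2$ is $\frac65\bar P^2$. Write the mean of $\omega$ as $t\bar P$, so that $t\ge0$ and $n_0=\ell\bar P(1+t)$.

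Both $P(s)$ and $\omega(s)+\omega(\ell-s)$ are nondecreasing on $[0,\ell/2]$. Chebyshev's integral inequality thus gives $\int P\omega\ge\ell t\bar P^2$. Also $\int\omega^2\ge\ell t^2\bar P^2$. The last integral in the display is therefore at least
$$\frac{18}5\ell\bar P^2\Big(1+\frac53t+\frac59t^2\Big)\ge\frac{18}5\ell\bar P^2(1+t)^{5/3}=\frac{3^{5/3}}5K^{1/3}n_0^{5/3}.$$
The inequality follows from Taylor's theorem, since $(1+t)^{5/3}$ has negative third derivative. As $\Delta^2\ell\asymp K^{1/3}n^{5/3}$ and $n=O(\delta\Delta^2\ell)$, this proves (14).

*Lower bound on $\Delta$.* On $I$, the concave functions $h_0$ and $h_1$ have slopes $O(\Delta/R)=O(\delta\Delta)$. Let $h^*$ be the maximum of $P+\omega$ on $I$, attained at $s_0$. Averaging the inequality
$$\Delta\ge\mu_{k-1}+\mu_k+\mu_{k+1}-\eta_k$$
over two consecutive indices of $I$ near $s_0$ gives $\Delta\ge3h^*-O(\delta\Delta)$.

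Since $P''=-K/2$ and $\omega$ is concave, we have $0\le(P+\omega)(s)\le h^*-\frac K4(s-s_0)^2$ on $I$. Integration yields
$$(1-O(\delta))n\le\tfrac83(h^*)^{3/2}K^{-1/2}.$$
Combining the two estimates proves (15). ∎

### C. The Number of Links in a Certified Network

**Theorem 3.** *Let $\gamma<0$ and*
$$K=\Big\lfloor\frac{|\gamma|}{\underline\alpha}\Big\rfloor+1,\qquad \varpi=\frac{\sqrt{\overline\alpha}-\sqrt{\underline\alpha}}{\sqrt{\overline\alpha}+\sqrt{\underline\alpha}},\qquad n\ge\max\{K,2\}.$$

1. *Every connected $n$-node graph accepted by a sound count condition satisfies $p\ge p_K(n)$ and $\Delta\ge\Delta_K(n)$. This holds even if soundness is required only for the linear networks of Theorem 1.*
2. *If $\underline\alpha=\overline\alpha$, then $p^*(n)=p_K(n)$.*
3. *For every sector, with soundness required for all agents satisfying Assumption 2,*
$$p^*(n)\asymp K^{1/3}n^{5/3}+\varpi n^2 .$$

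*Proof.* Inequality (7) is equivalent to $c-\bar r\ge K$, which proves item 1. Put
$$\chi=\frac{\underline\alpha+\overline\alpha}{2\sqrt{\underline\alpha\,\overline\alpha}}=\frac{1+\varpi^2}{1-\varpi^2}.$$
Proposition 1 with $\phi(a)=\chi a$ shows that
$$\underline\alpha(c-\chi\bar r)>|\gamma|\tag{16}$$
is a sound count condition. For $\chi=1$ it reads $F\ge K$, which proves item 2.

For the lower bound in item 3, note that (7) and (8) imply $c>\chi\bar r$. Equivalently, $F_{ij}>\varpi^2|B_i\cup B_j|$ on every edge. Consider a shortest path of length $\ell=\mathrm{diam}\,\mathcal G\ge2$. Lemma 2 gives $\sigma_k\ge2\varpi^2\mu_k$.

Let $m=\lfloor\ell/2\rfloor$. Multiply the inequality at $k=2j-1$ by $\sin(\pi j/(m+1))$ and sum over $1\le j\le m$. Summation by parts gives
$$2\varpi^2\le2-2\cos\frac{\pi}{m+1}\le\frac{\pi^2}{(m+1)^2}.$$
Thus $\varpi(\ell+1)\le5$, which is also true when $\ell=1$. With (11) and (13), we obtain
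$$2p+n\ge\tfrac1{960}\max\{K^{1/3}n^{5/3},\ \varpi n^2\}.\tag{17}$$
Since $n\le2p$, the lower bound follows.

For the upper bound, let $K'=\lceil C(K+\varpi^3n)\rceil$, where $C\ge8$ is a large absolute constant. If $K'\ge n$, take the complete graph, which satisfies (16).

Otherwise $\varpi\le1/2$, so $\chi-1\le3\varpi^2$. Take the graph of Theorem 2 with parameter $K'$. On each edge,
$$(\chi-1)\bar r\le6\varpi^2\Delta=O(C^{-2/3}K'),$$
which is at most $K'/2$ for large $C$. Hence $c-\chi\bar r\ge K'/2\ge K$, and (16) holds. In both cases $p\lesssim K'^{1/3}n^{5/3}\lesssim K^{1/3}n^{5/3}+\varpi n^2$. ∎

**Remark 2.** The graph bounds apply directly to (4), with edge-dependent parameters and any $\nu_k\le0$, $\gamma_k\le0$. Indeed, (4) implies $c_k>(\overline\alpha_k/\underline\alpha_k)\bar r_k$. Every network it certifies therefore has at least $p_1(n)$ links. If all sector ratios are at least $\kappa>1$, the proof of (17) gives
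$$2p+n\ge\frac{n^2}{960}\sqrt{\frac{\kappa-1}{\kappa+1}}.$$
Conversely, for unit linear couplings, $\nu_k=0$ and a common $\gamma<0$, condition (4) coincides with (7). In that case it cannot be improved among count conditions.

**Remark 3.** The restriction to the two counts matters. A test that sees the two degrees separately can require one endpoint of every edge to be a leaf. It then accepts exactly the stars, which have $n-1$ links and $\lambda_2\ge1$. Spectral gaps can also be certified from the spectra of whole neighbourhoods, as in Żuk's criterion [11]. Neither test is a count condition.

## IV. A Case Study: Goodwin Oscillators

Consider the oscillators of [1, Section IV], with input gains $b_{i,1}$ and couplings $\vartheta_k(x)=5x$. Suppose that $|b_{i,1}-1|\le\tilde b$ for all $i$. By [1, Proposition 2], with the parameter values used there, Assumption 2 holds with $\gamma_k=-16.125$ and $\nu_k=-\tilde b^2/4$.

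These indices give $K=4$. By Theorem 3, any count condition that is valid for them needs asymptotically at least $0.99\,n^{5/3}$ links and a node of degree at least $2.47\,n^{2/3}$.

Now take the chain with $m_k=k(20-k)$ for $k=1,\dots,19$. It has $1330$ nodes, $158\,004$ links, maximum degree $297$ and $F\ge4$. The leading term of (14) is about $159\,000$, whereas the complete graph has $883\,785$ links.

With $\phi(5)=5$, the left side of (6) is at least $3.875-12.5\cdot297^2\,\tilde b^2$. This is positive for $\tilde b\le10^{-3}$, so the network synchronises under that small mismatch. In contrast, (4) at gain $5$ requires $c_k>2.6\,\bar r_k$. It rejects this chain even for identical oscillators, because the edges joining the central clique to its neighbours have type $(199,195)$.

## V. Conclusion

For agents with a shortage of relative output passivity, sound count conditions certify only networks with $\Omega(n^{5/3})$ links. For identical linear couplings and no input shortage, we found the leading constant and a chain of cliques that attains it. For a fixed sector of positive width, the requirement becomes quadratic under Assumptions 1 and 2 alone. A distributed certificate for large networks of bounded degree must therefore use more than these count conditions provide.
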